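# No preconditioner makes generalized orthogonal matching pursuit match basis pursuit in the worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioning can improve generalized orthogonal matching pursuit (gOMP), but it has no effect on basis pursuit (BP). We ask whether it can close the gap between the two, and show that in the worst case it cannot. For every large $m$ we construct an entrywise positive $m\times n$ matrix, with $m^2\le n\le m^{18}$, on which BP recovers all signals of sparsity up to $cm/\log m$. This order is optimal. Nevertheless, for every left preconditioner fixed before the signal is seen, and every number $S\le m$ of indices selected per iteration, gOMP fails on some 1-sparse signal. If the preconditioned columns are normalized, it fails on some 2-sparse signal. Additional iterations do not help, because the residual vanishes before the support is found. For the pseudo-inverse preconditioner, a simpler example gives a 2-sparse failure at every sampling rate, for any prescribed $S$ up to the BP sparsity level.

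**Keywords:** Compressed sensing, Preconditioning, Generalized orthogonal matching pursuit, Null space property, Lower bounds

## 1 Introduction

In compressed sensing, a $K$-sparse signal $x\in\mathbb R^n$ (one with at most $K$ nonzero entries) is to be recovered from the samples
$$y_0=\Psi x,\qquad \Psi\in\mathbb R^{m\times n},\quad m<n. \tag{1}$$
Basis pursuit [2] returns a solution of (1) with least $\ell_1$-norm. Its behavior is governed by the null space property. We say that $\Psi$ satisfies $\mathrm{NSP}(L,\rho)$, where $0<\rho<1$, if
$$\|v_J\|_1\le\rho\,\|v_{J^c}\|_1\quad\text{for all } v\in\ker\Psi \text{ and } |J|\le L. \tag{2}$$
Under (2), BP recovers every $L$-sparse signal. It also recovers every other signal with an $\ell_1$-error proportional to the best $L$-term error. Conversely, recovery of all $L$-sparse signals implies (2) for some $\rho<1$ [3, Ch. 4].

Greedy methods such as OMP and gOMP [4] are cheaper. Their standard guarantees use the mutual coherence $\mu$ [5] or the restricted isometry property (RIP) [6, 7]. Unlike (2), these quantities change when (1) is replaced by the equivalent system $Py_0=P\Psi x$. This has motivated a search for good preconditioners $P$ [8–10].

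Tong et al. [1] combined gOMP with the preconditioner
$$P=\Psi^T(\Psi\Psi^T)^{-1} \tag{3}$$
and called the result Pre-gOMP. For $S\ge2$ indices per iteration, they gave the recovery condition $\mu(P\Psi)<1/(SK-S+1)$. In their experiments Pre-gOMP was competitive with BP. One may therefore hope that, with the best $P$ and enough iterations, the coherence condition could be replaced by (2), perhaps with some loss in sparsity.

Earlier negative results do not decide this. DeVore and Temlyakov [11] and Chen (see [2]) gave dictionaries on which greedy algorithms fail for a 2-sparse signal, but the inner product is fixed in those examples. Rauhut [12] showed that OMP can make a wrong first choice on random matrices, which further iterations can repair under the RIP [6]. The closest result is that of Cahill, Chen and Wang [13]. They constructed a null space that satisfies (2) but is not the null space of any matrix with the corresponding RIP. This excludes one sufficient condition, and leaves open whether the algorithm succeeds. Kelner et al. [14] proved lower bounds against all preconditioners for the Lasso, where the preconditioner acts on the signal rather than on the samples.

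We make two contributions.

1. For the preconditioner (3), we give matrices at every sampling rate that satisfy (2) with $L$ of order $m/\log(en/m)$. For a prescribed $S\le L$, Pre-gOMP selects neither index of a 2-sparse signal (Theorem 1).
2. Our main result is a single matrix, with $n$ polynomial in $m$, that satisfies (2) with the optimal order $L\asymp m/\log m$. For **every** left preconditioner and every $S\le m$, Pre-gOMP fails on a signal with at most two nonzero entries (Theorem 2).

Both results hold with or without column normalization, and for any number of iterations. Section 2 states and proves them, Section 3 discusses their sharpness and scope, and Section 4 concludes.

---

**Algorithm 1** Pre-gOMP with a general preconditioner and no iteration limit

**Input:** $\Psi$, $y_0$, $P$, $S$.

1. Set $\Phi=P\Psi$, $r_0=Py_0$, $\Lambda_0=\emptyset$ and $k=0$.
2. While $r_k\ne0$, increase $k$ by one and do the following.
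   - Give each column $\psi$ with index outside $\Lambda_{k-1}$ the score $|\langle P\psi,r_{k-1}\rangle|/\omega(\psi)$.
   - Form $\Lambda_k$ by adding the $S$ indices of largest score, preferring smaller indices in ties.
   - Let $r_k$ be the component of $Py_0$ orthogonal to $\operatorname{span}\Phi_{\Lambda_k}$.

**Output:** $\Lambda_k$ and a least squares solution supported on it.

---

## 2 Method

### 2.1 Notations

Logarithms are natural, and $C$ denotes absolute constants that may change from line to line. We write $v_J$ for the restriction of $v$ to $J$, $\mathbb R^\Lambda$ for the vectors supported on $\Lambda$, and $\|\cdot\|_F$ for the Frobenius norm. Sampling matrices have rank $m$. A *preconditioner* is any matrix with $m$ columns and rank $m$. No bound is placed on its condition number or on the cost of computing it.

### 2.2 The Pre-gOMP algorithm

We consider two choices of $\omega$ in Algorithm 1. The *plain rule* has $\omega(\psi)=1$, as in the algorithm of [1]. The *normalized rule* has $\omega(\psi)=\|P\psi\|_2$, which corresponds to the unit-norm columns used in coherence analyses.

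The algorithm *misses* $x$ if its final index set does not contain $\operatorname{supp}x$. In that case no iterate equals $x$, and neither early stopping nor pruning of the selected indices can produce $x$.

A run is defined for any vector $y_0$ and any set of columns spanning $\mathbb R^m$. The *threshold* of an iteration is its $S$-th largest score. We use two elementary facts.

- **(F1)** Each iteration enlarges the span of the selected columns. A run therefore has at most $m$ iterations and selects at most $Sm$ columns.
- **(F2)** Deleting columns that are not selected in the first $k-1$ iterations leaves those iterations unchanged. It does not increase the threshold of iteration $k$.

### 2.3 Limits of preconditioning

**Theorem 1.** *For every $\rho\in(0,1)$ there is $c>0$ with the following property. Let $n>m$ and $1\le S\le L\le cm/\log(en/m)$ be integers. Then there are $\Psi\in\mathbb R^{m\times n}$ satisfying $\mathrm{NSP}(L,\rho)$ and a signal $x$ with two nonzero entries, both equal to 1, such that Algorithm 1 with the preconditioner (3) selects no index of $\operatorname{supp}x$ under either rule.*

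**Theorem 2.** *For every $\rho\in(0,1)$ there are $c>0$ and $m_0$ with the following property. For each $m\ge m_0$ there is an entrywise positive matrix $\Psi\in\mathbb R^{m\times n}$, with $m^2\le n\le m^{18}$, such that:*

*(i) $\Psi$ satisfies $\mathrm{NSP}(\lfloor cm/\log m\rfloor,\rho)$;*

*(ii) for every preconditioner $P$ and every $S\in\{1,\dots,m\}$, Algorithm 1 misses some 1-sparse signal under the plain rule, and some 2-sparse signal under the normalized rule.*

**Remark 1.** In (ii), $P$ may be chosen with full knowledge of $\Psi$. The missed signal depends on $P$ and $S$.

### 2.4 Proof of Theorem 1

We adapt the slowly decaying weights of the classical examples [2, 11], placing them in the null space. Put $D=2e^{6/\rho}$, and let $N$ be a multiple of $S$ with $DL\le N\le(D+1)L$. Define
$$v=(1,1,w_1,\dots,w_N),\qquad w_i=\frac1{2(L+i)}.$$
Then $\|w\|_1\ge\frac12\log\frac{L+N+1}{L+1}\ge3/\rho$. Any $L$ entries of $v$ have sum at most $5/2$, and the remaining entries have sum at least $3/\rho-1/2\ge5/(2\rho)$. Hence an $(N+1)\times(N+2)$ matrix $\Psi_1$ with kernel $\operatorname{span}v$ satisfies $\mathrm{NSP}(L,\rho)$.

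For small $c$ we have $m-N-1\ge m/2$. A Gaussian matrix then provides an $(m-N-1)\times(n-N-2)$ matrix $\Psi_2$ of full row rank with $\mathrm{NSP}(L,\rho)$ [3, Ch. 9]. The matrix $\Psi=\operatorname{diag}(\Psi_1,\Psi_2)$ inherits this property. Take $x=(1,1,0,\dots,0)$.

With (3), $\Phi$ is the orthogonal projector onto $(\ker\Psi)^\perp$. The residual $r$ for a selected set $\Lambda$ is therefore the projection of $x$ onto $(\ker\Psi+\mathbb R^\Lambda)^\perp$, and $\Phi^Tr=r$.

Suppose that $\Lambda$ consists of the positions of $w_1,\dots,w_\ell$, where $\ell<N$ is a multiple of $S$. Put $W=\sum_{i>\ell}w_i^2\le1/(4(L+\ell))$. Then
$$(2+W)\,r=(W,\,W,\,0,\dots,0,\,-2w_{\ell+1},\dots,-2w_N,\,0,\dots,0).$$
For $j\le N+2$, column $j$ of $\Phi$ has squared norm $1-v_j^2/\|v\|_2^2\in[1/2,1]$. Under both rules, the scores at the positions of $w_{\ell+1},\dots,w_N$ are thus strictly decreasing. Moreover,
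$$2w_{\ell+S}\ge\frac1{2(L+\ell)}>\sqrt2\,W.$$
So the next iteration selects the positions of $w_{\ell+1},\dots,w_{\ell+S}$. By induction, all $N$ positions of $w$ are selected first. Since $x-v$ is supported on them, the residual is then zero. ∎

### 2.5 Proof of Theorem 2

We need three known results.

**Lemma 1** (Matrix deviation [15, Thm. 11.1.5]). *Let $\Gamma\in\mathbb R^{m\times d}$ and $g\in\mathbb R^d$ have independent standard Gaussian entries. Let $F$ be a norm on $\mathbb R^m$ with $F\le\beta\|\cdot\|_2$. For every bounded $X\subset\mathbb R^d$,*
$$\mathbb E\sup_{z\in X}|F(\Gamma z)-\mathbb EF(\Gamma z)|\le C\beta\,\mathbb E\sup_{z\in X}|\langle g,z\rangle|.$$

**Lemma 2** (Sign patterns [16, Thm. 6.2.1]). *If $s\ge d\ge2$, then $s$ real polynomials of degree at most $D$ in $d$ variables take at most $(50Ds/d)^d$ sign patterns in $\{-,0,+\}^s$.*

**Lemma 3** ($\varepsilon$-net bound [17]). *Let $\mathcal F$ be a family of sets, each of probability at least $1/2$. Suppose that $\mathcal F$ cuts out at most $\Delta$ subsets from any $2h$ points, where $h\ge16$. Then the probability that some member of $\mathcal F$ contains none of $h$ independent samples is at most $2\Delta\,2^{-h/4}$.*

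Our families are semialgebraic, so the usual measurability requirement of Lemma 3 holds. Throughout, $m$ is large and events of probability zero are ignored.

The idea of the construction is a chain of wrong columns. Except for the first, each contains only a small multiple of the true column, so BP gains nothing by using them. Once an initial segment of the chain has been selected, orthogonality of the residual forces the next column to have a large correlation. This amplification is algebraic, so it holds for every $P$. Chains that reveal one random direction at a time are familiar from oracle lower bounds in convex optimization [18, 19], and we borrow that device.

#### Step 1: The matrix

Set
$$\eta=\rho/14,\qquad\lambda=1-\eta^2,\qquad Q=m^6,\qquad G=2m^{10},\qquad M=60\eta^{-1}\sqrt{\log m}.$$
A random *block with center* $e\in\mathbb R^m$ is built from independent standard Gaussian vectors $u,q_i,\zeta_{ij}\in\mathbb R^m$, where $1\le i,j\le m$. Define
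$$p_0=0,\qquad p_i=\frac4\eta u+q_i,\qquad d_i=p_i-\lambda p_{i-1},$$
so that
$$d_1=\frac4\eta u+q_1,\qquad d_i=4\eta u+q_i-\lambda q_{i-1}\quad(i\ge2). \tag{4}$$
The *core columns* of the block are

- the *target* $e+u$;
- the *links* $e+d_i$;
- the *shadows* $e+\eta d_i+\zeta_{ij}$.

*Stage* $i$ consists of link $i$ and its $m$ shadows. Its *noise vectors* are $q_i,\zeta_{i1},\dots,\zeta_{im}$.

Every core column has one of five laws $\mathcal N(e,\tau^2I)$, where $1\le\tau\le5/\eta$. For each of these five values of $\tau$, and also for $\tau=20$, we add a family of $Q$ *fillers* $e+\tau\gamma$. Each filler uses a fresh standard Gaussian vector $\gamma$. A block has at most $7m^6$ columns.

Let $e_0=0$. For $1\le a\le m$, let $e_a$ be $M\sqrt m$ times the $a$-th standard basis vector. For each $a\in\{0,\dots,m\}$, take a *group* of $G$ blocks with center $e_a$, all blocks being independent. Finally, add the $m$ *anchor* columns $e_1/\eta,\dots,e_m/\eta$.

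Let $\Psi$ list all these columns in lexicographic order, so that tie-breaking depends only on the vectors themselves. Then $\Psi$ has rank $m$, and $m^2\le n\le m^{18}$.

#### Step 2: The null space property

**Lemma 4.** *For sufficiently small $c=c(\rho)$, the matrix $\Psi$ satisfies (i) with probability at least $9/10$.*

*Proof.* Write a coefficient vector as $(\alpha,v)$, where $\alpha\in\mathbb R^m$ belongs to the anchors. Let $\Gamma$ have as its columns all the standard Gaussian vectors of the construction. Then
$$\Psi(\alpha,v)=M\sqrt m\,z+\Gamma Av,\qquad z_a=\frac{\alpha_a}\eta+\sum_{\ell\in\text{group }a}v_\ell\quad(1\le a\le m). \tag{5}$$
Here $A$ is deterministic and block diagonal, and its columns have norm at most $5/\eta$.

First restrict $v$ to one block. Let $v_0$, $v_i$ and $v_{ij}$ be the coefficients of the target, the links and the shadows. Put $s_i=v_i+\eta\sum_jv_{ij}$ and $s_{m+1}=0$. By (4), the entries of $Av$ in this block are

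- $v_0+\frac4\eta s_1+4\eta\sum_{i\ge2}s_i$, at $u$;
- $s_i-\lambda s_{i+1}$, at $q_i$;
- $v_{ij}$, at $\zeta_{ij}$;
- the filler coefficients, each multiplied by some $\tau\ge1$.

Let $E$ be the Euclidean norm of these entries. The second item gives $\|s\|_2\le E/(1-\lambda)=E/\eta^2$. Since $\|s\|_1\le\|v\|_1$, the first item gives
$$|v_0|\le5\eta^{-3}E+4\eta\|v\|_1.$$
Now let $J$ be a nonempty set of indices in the block. Its links contribute at most $\sqrt{|J|}\,\|s\|_2+\eta\|v\|_1$ to $\|v_J\|_1$. Its shadows and fillers contribute at most $\sqrt{|J|}\,E$. Therefore
$$\|v_J\|_1\le7\eta^{-3}\sqrt{|J|}\,E+5\eta\|v\|_1.$$
Summing over the blocks and applying Cauchy–Schwarz, we get for the whole vector $v$ and every $|J|\le L$
$$\|v_J\|_1\le7\eta^{-3}\sqrt L\,\|Av\|_2+5\eta\|v\|_1. \tag{6}$$

Apply Lemma 1 to $X=\{Av:\|v\|_1\le1\}$, for which $\mathbb E\sup_X|\langle g,\cdot\rangle|\le C\eta^{-1}\sqrt{\log m}$. Use the norms $\|\cdot\|_1$ and $\|\cdot\|_2$, followed by Markov's inequality. With probability at least $9/10$, every $v$ with $\|v\|_1\le1$ satisfies
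$$\|\Gamma Av\|_1\ge\frac m2\|Av\|_2-\frac C\eta\sqrt{m\log m},\qquad
\|\Gamma Av\|_2\le\sqrt m\,\|Av\|_2+\frac C\eta\sqrt{\log m}. \tag{7}$$

Let $(\alpha,v)\in\ker\Psi$ have $\ell_1$-norm one. Then $\|z\|_1\le1/\eta$, and $\Gamma Av=-M\sqrt m\,z$ by (5). The two inequalities in (7) give, in turn,
$$\|Av\|_2\le C\eta^{-2}\sqrt{\frac{\log m}m},\qquad\|z\|_2\le\frac C{\eta\sqrt m}.$$
By the definition of $z$, any $L$ entries of $\alpha$ have $\ell_1$-norm at most $\eta\sqrt L\|z\|_2+\eta$. Together with (6), this shows that any $L$ entries of $(\alpha,v)$ have $\ell_1$-norm at most
$$6\eta+C\eta^{-5}\sqrt{L\log m/m}.$$
For $L\le cm/\log m$ with $c$ small, this is at most $7\eta=\rho/2$. The other entries then have $\ell_1$-norm at least $1/2$, which proves (2). ∎

#### Step 3: One block against one preconditioner

Let $\mathcal P_0$ be the set of all preconditioners. For $a\ge1$, let
$$\mathcal P_a=\{P\in\mathcal P_0:\|Pe_a\|_2\ge M\|P\|_F\}.$$
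Since $\sum_{a=1}^m\|Pe_a\|_2^2=mM^2\|P\|_F^2$, every preconditioner lies in $\mathcal P_a$ for some $a\ge1$.

We associate a *test run* with each block of center $e_a$.

- For $a=0$, it uses the plain rule, and $y_0=u$ is the target.
- For $a\ge1$, it uses the normalized rule, and $y_0=(e_a+u)+t\,e_a/\eta$ is the target plus $t$ times the anchor.

In the second case, all decisions of the algorithm are determined by the signs of finitely many polynomials in $t$. The selections are therefore the same for all sufficiently large $t$, and the test run refers to such $t$.

**Lemma 5.** *Fix $a$, $P\in\mathcal P_a$, $S\le m$ and a finite set $O$ of nonzero vectors. If $a\ge1$, assume that $O$ contains the anchor $e_a/\eta$ and no other multiple of $e_a$. Let $\mathcal B$ be a random block with center $e=e_a$. With probability at least $1/2$, its test run on the columns $O\cup\mathcal B$ never selects its target.*

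*Proof.* For each noise vector $\xi$, call $e+20\xi$ its *probe*. Probes are used only in the analysis. Let $R_i$ be the test run with the target and the stages $i,\dots,m$ deleted, and with $y_0$ unchanged. We show that each of the following three events has probability $1-O(1/m)$.

**(E1)** *There is $\omega_0>0$ such that $\omega_0\le\omega(\psi)\le2\omega_0$ for all core columns and probes $\psi$.*

This is trivial for $a=0$. For $a\ge1$, each of these $O(m^2)$ vectors has the form $e+\tau\gamma$, with $\tau\le5/\eta$ and $\gamma$ standard Gaussian. Gaussian concentration gives
$$\Pr\{\|P\gamma\|_2>4\sqrt{\log m}\,\|P\|_F\}\le m^{-9/2}.$$
Outside these events, $\|\tau P\gamma\|_2\le M\|P\|_F/3\le\|Pe\|_2/3$. We may then take $\omega_0=\frac23\|Pe\|_2$.

**(E2)** *For all $i$, no probe from a stage $\ge i$ has a score above the threshold at any iteration of $R_i$.*

Fix $i$ and such a probe. The probe is independent of $y_0$ and of all columns used in $R_i$. Add it to those columns. It is exchangeable with the $Q$ fillers of the family $\tau=20$. By (F1), it is selected with probability at most $m^2/(Q+1)$. If it is not selected, then the run equals $R_i$ by (F2), and the probe's score never exceeds the threshold. A union bound over the $O(m^3)$ choices proves the claim.

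**(E3)** *If $a\ge1$, the first iteration selects the anchor and no core column.*

As $t\to\infty$, the first-iteration scores multiplied by $\eta/t$ converge to $|\langle P\psi,Pe\rangle|/\|P\psi\|_2$. By Cauchy–Schwarz, the anchor has strictly the largest limit. A core column and its $Q$ fillers of the same law have independent, identically distributed limits. Their law has no atoms, since $P$ has rank $m\ge2$. With probability $1-S/(Q+1)$, at least $S$ of these fillers have a strictly larger limit than the core column. A union bound over the core columns proves the claim.

Now assume (E1)–(E3). We prove that the test run on $O\cup\mathcal B$ has the following invariant.

> At the start of iteration $k$ there is $i\le k$ such that links $1,\dots,i-1$ have been selected, while the target and all columns of stages $\ge i$ have not.

It holds with $i=1$ at $k=1$ if $a=0$, and at $k=2$ if $a\ge1$. Suppose it holds at this or a later iteration $k$. By (F1), $i\le k\le m$.

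Write $f(\psi)=\langle P\psi,r_{k-1}\rangle$. Let $b$ be the threshold of iteration $k$, and put $B=b\,\omega_0$. The functional $f$ vanishes on all selected columns. Hence
$$f(e)=0,\qquad f(p_{i-1})=0,\qquad U:=f(u)=f(y_0)=\|r_{k-1}\|_2^2>0.$$
By (F2), $R_i$ has the same residual at this point, and its threshold is at most $b$. So (E1) and (E2) give $20|f(\xi)|\le2B$, that is,
$$|f(\xi)|\le B/10\quad\text{for every noise vector $\xi$ of a stage}\ge i. \tag{8}$$
Since $f(d_i)=f(p_i)$, we obtain
$$\Big|f(e+d_i)-\frac{4U}\eta\Big|\le\frac B{10},\qquad|f(e+\eta d_i+\zeta_{ij})-4U|\le\frac B5. \tag{9}$$

Stage $i$ has $m\ge S$ unselected shadows, so at least one of them has score at most $b$. By (E1) and (9), $4U-B/5\le2B$. Thus
$$0<U\le0.55\,B.$$
By (E1), a core column can be selected only if $|f|\ge B$ on it. The target has $|f|=U<B$. By (4) and (8), a link of a later stage has $|f|\le4\eta U+B/5\le3B/4$. A shadow of a later stage has $|f|\le3\eta B/4+B/10<B$. None of these columns is selected.

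Suppose that a shadow of stage $i$ is selected. Then (9) gives $4U+B/5\ge B$, and hence
$$f(e+d_i)\ge\frac{4B}{5\eta}-\frac B{10}>2B.$$
Link $i$ then has score greater than $b$, so it is selected as well.

Consequently, either no column of stage $i$ is selected, or link $i$ is. The invariant persists with $i$ or $i+1$, respectively, and the target is never selected. ∎

#### Step 4: All preconditioners at once

The test runs of different blocks are dependent, because they use each other's columns. We remove this dependence by passing to a small random set of blocks. We then count the possible behaviors of $P$ by the method of Goldberg and Jerrum [20].

**Lemma 6.** *Fix $a$ and $S\le m$. Let $\mathcal E$ be the event that, for some $P\in\mathcal P_a$, every block of group $a$ has its target selected in its test run on $\Psi$. Then $\Pr(\mathcal E)\le2e^{-m}$.*

*Proof.* Put $h=m^4$. For a set $I$ of $h$ blocks of group $a$, let $O_I$ consist of all columns of $\Psi$ outside these blocks. Let $\mathcal E_I$ be the event that, for some $P\in\mathcal P_a$, every $\mathcal B\in I$ has its target selected in its test run on $O_I\cup\mathcal B$.

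Suppose that $\mathcal E$ occurs, and fix a witness $P$. By (F1), each test run selects columns from at most $m^2$ other blocks. Choose $I$ uniformly at random. The probability that the run of one member of $I$ uses another member is at most
$$Gm^2(h/G)^2=1/2.$$
When this does not happen, $\mathcal E_I$ occurs by (F2). Thus $\mathcal E$ implies $\mathcal E_I$ for at least half of the sets $I$, and
$$\Pr(\mathcal E)\le2\max_I\Pr(\mathcal E_I). \tag{10}$$

Fix $I$ and condition on $O_I$, which satisfies the hypothesis of Lemma 5. The blocks of $I$ remain independent and identically distributed. For $P\in\mathcal P_a$, let $F_P$ be the set of blocks $\mathcal B$ whose test run on $O_I\cup\mathcal B$ does not select the target. By Lemma 5, each $F_P$ has probability at least $1/2$. The event $\mathcal E_I$ says that some $F_P$ contains none of the $h$ sampled blocks.

It remains to count the subsets that the sets $F_P$ cut out from $2h$ given blocks. Put $H=P^TP$. Let the columns of $V$ be a maximal independent subset of the selected columns. Then
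$$f(\psi)=\psi^THy_0-\psi^THV(V^THV)^{-1}V^THy_0.$$
Hence $\det(V^THV)f(\psi)$ is a polynomial of degree at most $m+2$ in $(H,t)$. After squaring and clearing denominators, a comparison of two scores is decided by the sign of a polynomial of degree at most $2m+5$.

There are at most $2h(n+1)^{m+2}$ such polynomials, in at most $m^2$ variables. For large $t$, the stopping test $y_0\in\operatorname{span}V$ depends on neither $P$ nor $t$. For each $P$, one sufficiently large $t$ serves all $2h$ blocks. Lemma 2 therefore bounds the number of subsets by $\Delta\le\exp(Cm^3\log m)$. By Lemma 3,
$$\Pr(\mathcal E_I)\le2\exp(Cm^3\log m)\,2^{-m^4/4}\le e^{-m}.$$
The claim follows from (10). ∎

#### Step 5: Completion of the proof

Take a union bound in Lemma 6 over the $m(m+1)$ pairs $(a,S)$, and combine it with Lemma 4. Some realization of $\Psi$ satisfies (i) and avoids all the events $\mathcal E$.

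Let $P$ and $S$ be given. Group $0$ contains a block whose target is not selected under the plain rule. This gives a missed 1-sparse signal. Next choose $a\ge1$ with $P\in\mathcal P_a$. Group $a$ contains a block whose target is not selected under the normalized rule. This gives a missed 2-sparse signal, and (ii) follows.

To obtain positive entries, choose a linear functional that vanishes on no column. Change the signs of the columns so that it is positive on all of them. Then left-multiply by an invertible matrix whose rows are sufficiently close to this functional. Sign changes preserve (2), and they preserve all scores if the signal's signs are changed accordingly. The left factor preserves the null space and is absorbed into $P$. Thus (i) and (ii) still hold. ∎

## 3 Results and discussion

**The separation is extremal on both sides.** If BP recovers all $2s$-sparse signals, then $m\ge s\log(n/(4s))/\log9$ [3, Thm. 10.11]. For $n\ge m^2$, no matrix therefore satisfies (2) with order greater than $Cm/\log m$. On the other side, (2) with $L\ge2$ excludes parallel columns, so the normalized rule always selects the support of a 1-sparse signal. Hence the order of $L$ in Theorem 2 cannot be raised, and neither sparsity in (ii) can be lowered.

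**Consequences for recovery conditions.** The coherence condition of [1] cannot be replaced by the null space property. This remains true if one optimizes over $P$ and $S\le m$, allows unlimited iterations, and asks only for 2-sparse recovery.

Zhang [6] showed that OMP recovers all $K$-sparse signals when the restricted isometry constant satisfies $\delta_{31K}\le1/3$. The matrix of Theorem 2 therefore has $\delta_{31}(P\Psi)>1/3$ for every $P$. For polynomially large $n$, this is a gap of the kind found in [13], with the RIP failing at a constant order. Theorem 2 says more, since it rules out every sufficient condition for the algorithm's success.

**Nonnegative patterns.** The sampling matrices of ghost imaging, the application in [1], record light intensities and so are nonnegative. Theorem 2 holds within this class. The argument of Step 5 gives the same for Theorem 1, with signal entries $\pm1$, because under (3) the matrix $P\Psi$ depends only on $\ker\Psi$.

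**Scope.** These are worst-case results, and they are consistent with the experiments on random matrices in [1]. Theorem 2 concerns one left preconditioner used for all signals and all iterations. Under the normalized rule, the ratio of the two amplitudes of the missed signal may depend on $P$. We do not treat other column rescalings, orthogonal least squares, or pursuits that discard indices.

## 4 Conclusion

We have constructed sampling matrices, with $n$ polynomial in $m$, that have the optimal recovery order for BP. On these matrices, no left preconditioner and no $S\le m$ allow gOMP to recover all 2-sparse signals. For the pseudo-inverse preconditioner, a 2-sparse failure occurs at every sampling rate. Whether a matrix with $n=O(m)$ and linear BP sparsity can defeat all preconditioners in this way remains open.
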